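# Selecting a Submatrix with a Prescribed Smallest Eigenvalue: A Nearly Optimal Log-Determinant Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers removing as few rows and columns as possible from a symmetric matrix $A$ so that all remaining eigenvalues are at least $\beta$. Clark, Hou, Bushnell and Poovendran gave a greedy algorithm whose optimality bound depends on its own iterates and can grow linearly with the dimension. We give a deterministic polynomial-time algorithm that meets the threshold exactly and removes at most $(2\kappa+6)k^*+(2\kappa+2)r+1$ indices, where $k^*$ is the optimum. The parameters can be computed in advance: outside $r$ directions, $A-\beta I$ is within a factor $\kappa$ of a majorant with nonpositive off-diagonal entries. For networks with negative edges, the number of input nodes is within a constant factor of the optimum for any fixed gain margin, for all topologies and weights. We also prove that the coefficient of $k^*$ is nearly optimal. Reducing it below $\kappa+\frac12$ is NP-hard, and reducing it below $2\kappa$ is as hard as Unique Games.

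## 1 Introduction

When some nodes of a consensus network are held at a reference value, the other nodes evolve according to a principal submatrix of the Laplacian. The smallest eigenvalue of this submatrix gives the convergence rate, and it can be negative if the network has antagonistic edges. It is therefore natural to seek the fewest input nodes that raise this eigenvalue to a level $\beta$.

Clark, Hou, Bushnell and Poovendran [1] posed this problem for arbitrary symmetric matrices. They expressed it through a submodular function $Q$, and showed that a greedy algorithm has approximation ratio
$$1+\log\frac{Q(\emptyset)}{Q(S')},\tag{1}$$
where $S'$ is its second-to-last iterate. This number is known only after the algorithm has run, and it can be of order $n$ even for a diagonal matrix with entries $\pm1$. They left open the problem of characterizing and removing the dependence of the bound on the matrix.

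In this paper, we replace (1) by a bound that does not involve the dimension. It depends only on how closely $A-\beta I$ is majorized by a matrix with nonpositive off-diagonal entries. Our approach has two steps. We first add to $A$ a correction of the same sign pattern, chosen as a stationary point of a log-determinant, and prove that every stationary point has small effective rank. We then round the correction to a set of indices without any loss in the threshold.

For a signed network, the result reads as follows. Fix $g>1$, and let $r$ be the number of Laplacian eigenvalues below $\beta$ when the negative weights are multiplied by $g$. Then the algorithm selects at most
$$\Big(\frac{2g}{g-1}+6\Big)k^*+O_g(r)$$
nodes. We prove that no coefficient below $2g/(g-1)$ is achievable if Unique Games is hard, so the best coefficient is determined up to an additive constant.

Section 2 discusses earlier work, and Section 3 collects background. Section 4 states the problem and defines the parameters. Section 5 presents the algorithm and the main theorem. Section 6 gives the lower bound and a guarantee in terms of the spectrum alone. Section 7 compares the result with (1), and Section 8 concludes.

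## 2 Related Work

The closest work is [1]. To our knowledge, (1) is the only published optimality bound for general symmetric matrices or for signed networks. For nonnegative weights, the fixed-budget problem was shown to be NP-hard in [2], where heuristics were proposed. For reducing the spectral radius of a graph, [3] gave an $O(\log n)$ approximation that may violate the threshold by a factor $1+\epsilon$.

Linear dependence on a condition number also arises in sparse least squares. It was achieved by Axiotis and Sviridenko [4], and Lin, Mirrokni and Woodruff [5] excluded smaller powers under a small-set expansion hypothesis. Those results concern a single target vector, whereas our constraint involves all directions at once.

Several of our tools come from elsewhere. The iteration in Section 5.2 is the log-det heuristic of Fazel, Hindi and Boyd [6]; our contribution is the bound at its stationary points. The rounding uses a resolvent trace, as in the barrier method [7], which was applied to principal submatrices in [8]. It can also be viewed as derandomized determinantal sampling, in the spirit of [9]. Paying only for a few exceptional eigenvalues appears in subgraph sparsification [10]. Lemma 5 is a form of the standard link between labelings of a game and nonexpanding sets in its label-extended graph (see [11]).

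## 3 Notation and Preliminaries

Let $V=\{1,\dots,n\}$. For a symmetric matrix $M$, we write $M(S)$ for the principal submatrix on $S\subseteq V$, and $M[x]=x^TMx$. The eigenvalues are $\lambda_1(M)\ge\dots\ge\lambda_n(M)$, and $\nu(M)$ is the number of negative ones. An empty matrix counts as positive definite. All inputs are rational, and running times refer to their bit length.

If $M\succeq0$ and $0<\theta<1$, then convexity gives
$$M[x+y]\le \frac{M[x]}{\theta}+\frac{M[y]}{1-\theta}.\tag{2}$$

Suppose that $H$ is positive definite on a subspace $Y$ with basis matrix $U$. Define $H_Y^{-1}=U(U^THU)^{-1}U^T$. Then
$$H_Y^{-1}[x]=\max_{y\in Y}\,(2x^Ty-H[y]),\qquad \operatorname{tr}(HH_Y^{-1})=\dim Y.\tag{3}$$

A *Z-matrix* is a symmetric matrix with nonpositive off-diagonal entries. A positive definite Z-matrix has an entrywise nonnegative inverse [12]. We need two standard consequences.

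**Lemma 1.** *Let $C$ be a positive definite Z-matrix.*

*(i) One can write $C=\sum_i c_ia_ia_i^T$ in polynomial time, where $c_i>0$ and each $a_i$ has at most two nonzero entries.*

*(ii) For $S\subseteq V$, define $\Sigma[v]=\min\{C[h]: h_i=v_i \text{ for } i\in S\}$. Then $\Sigma$ is a positive semidefinite Z-matrix, and $\operatorname{tr}(C^{-1}\Sigma)=|S|$.*

*Proof:* The vector $f=C^{-1}\mathbf 1$ is positive. Comparing coefficients gives
$$C[x]=\sum_i \frac{x_i^2}{f_i}+\sum_{i<j}|C_{ij}|f_if_j\Big(\frac{x_i}{f_i}-\frac{x_j}{f_j}\Big)^2,$$
which proves (i). For (ii), $\Sigma$ is the Schur complement of $C$ on $S$, padded with zeros. It is a Z-matrix because $C(V\setminus S)^{-1}$ is nonnegative. The trace identity follows from $C^{-1}(S)=\Sigma(S)^{-1}$. ∎

A *$d$-to-1 game* is a bipartite multigraph with sides $\mathcal U,\mathcal W$ and edge set $E$. Each edge $e$ has endpoints $u(e),w(e)$ and a map $\pi_e:[dR]\to[R]$ whose fibers have size $d$. A labeling $\ell$ satisfies $e$ if $\pi_e(\ell(u(e)))=\ell(w(e))$. The *value* is the largest fraction of edges satisfied by one labeling. We use the following statement.

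$(G_d)$ *For every $\zeta>0$ there is an $R$ such that it is NP-hard to distinguish $d$-to-1 games of value at least $1-\zeta$ from those of value at most $\zeta$.*

Statement $(G_2)$ is the 2-to-1 Games Theorem [13, 14]. Statement $(G_1)$ is Khot's Unique Games Conjecture [15], for which a proof is given in the recent preprint [16]. We keep its use as an explicit hypothesis.

## 4 Problem Formulation and Motivation

Let $A$ be symmetric, let $\beta\in\mathbb Q$, and put $M=A-\beta I$. The problem of [1] is
$$\text{minimize } |S|\quad\text{subject to}\quad M(V\setminus S)\succeq0.\tag{4}$$
A set satisfying the constraint is *feasible*, and $k^*$ denotes the optimal value.

A *majorant* is a Z-matrix $B\succeq M$. It need not be positive semidefinite. For $\kappa\ge1$, we set
$$r=\nu(\kappa M-B),\tag{5}$$
so that $M\preceq B\preceq\kappa M$ on a subspace of codimension $r$. Every symmetric matrix has majorants. Examples are $\Lambda I$ with $\Lambda\ge\lambda_1(M)$, and
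$$B=M+\sum_{i<j:\,M_{ij}>0}M_{ij}(e_i-e_j)(e_i-e_j)^T.\tag{6}$$

To interpret these parameters, consider a network with weights $W_{ij}=W_{ji}$ of either sign. Its Laplacian is $L=L_+-L_-$, where $L_+$ and $L_-$ are the Laplacians of the positive and negative edges with weights $|W_{ij}|$. If the nodes of $S$ are held at zero, the others follow $\dot x=-L(V\setminus S)x$. Thus (4) with $A=L$ asks for the fewest input nodes that guarantee decay at rate $\beta$.

In this case (6) gives $B=L_+-\beta I$. For $g>1$ and $\kappa=g/(g-1)$,
$$\kappa M-B=(\kappa-1)(L_+-gL_--\beta I).\tag{7}$$
Hence $r$ counts the eigenvalues below $\beta$ when all antagonistic interactions are amplified by $g$.

Let $k_g^*$ be the optimum of (4) for $A=L_+-gL_-$. It is the number of inputs needed to achieve rate $\beta$ with *gain margin* $g$ on the negative edges. Since $L_-\succeq 0$, we have $k^*\le k_g^*$, and Cauchy interlacing gives $r\le k_g^*$.

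## 5 Proposed Log-Determinant Approach

We assume $M\not\succeq0$, since otherwise $S=\emptyset$ is optimal. Let $b_0$ be a common denominator of the entries of $M$, let $\omega>\|M\|$ be an integer, and put $\sigma=(b_0\omega)^{-n}$. The product of the nonzero eigenvalues of a symmetric integer matrix is a nonzero integer. Every nonzero eigenvalue of a principal submatrix of $M$ therefore has modulus at least $\sigma$. Consequently,
$$S\text{ is feasible}\iff (M+\sigma I)(V\setminus S)\succ0.\tag{8}$$

### 5.1 Trace Formulation and Bound at Stationary Points

The first lemma converts a positive semidefinite correction into a small number of linear constraints.

**Lemma 2.** *Let $K$ be symmetric, let $P=\sum_i c_ia_ia_i^T$ with $c_i>0$, and suppose $K+P\succ0$. One can find in polynomial time a set $\mathcal I$ with*
$$|\mathcal I|\le\operatorname{tr}\big(P(K+P)^{-1}\big)$$
*such that $K$ is positive definite on $\{x: a_i^Tx=0 \text{ for all } i\in\mathcal I\}$.*

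*Proof:* Start with $\mathcal I=\emptyset$ and remove the terms of $P$ one at a time. Let $Y$ be the subspace defined by the current $\mathcal I$. We keep $K+P$ positive definite on $Y$, and we never increase
$$\Phi=|\mathcal I|+\operatorname{tr}(PG),\qquad G=(K+P)_Y^{-1}.$$
When $P=0$, these two properties give the lemma.

Take a term $caa^T$. Put $P'=P-caa^T$, $p=c\,G[a]\ge0$ and $q=c\,P'[Ga]\ge0$.

Suppose first that $p>0$ and $q\ge p(1-p)$. Add the index of the term to $\mathcal I$ and replace $P$ by $P'$. The forms $K+P'$ and $K+P$ agree on $Y\cap a^\perp$, so definiteness is preserved. The new inverse is $G-Gaa^TG/G[a]$. Hence $\Phi$ changes by $1-p-q/p\le0$.

Otherwise $p<1$ and $q\le p(1-p)$, since $p=0$ forces $Ga=0$. Replace $P$ by $P'$ and leave $\mathcal I$ unchanged. Because $p<1$, the form $K+P'$ is positive definite on $Y$, with inverse $G+cGaa^TG/(1-p)$. Hence $\Phi$ changes by $-p+q/(1-p)\le0$.

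Each $G$ is determined by subsets of the original terms, so all numbers have polynomial length. ∎

The next lemma bounds this trace using a comparison matrix.

**Lemma 3.** *Let $H,C\succ0$ and $0\preceq P\preceq bH$. If $\kappa H\succeq C$ on a subspace $Y$ of codimension $r$, then*
$$\operatorname{tr}(PH^{-1})\le\kappa\operatorname{tr}(PC^{-1})+br.$$

*Proof:* By (3), $H_Y^{-1}\preceq\kappa C^{-1}$ and $H^{-1}-H_Y^{-1}\succeq0$. Therefore $\operatorname{tr}(PH_Y^{-1})\le\kappa\operatorname{tr}(PC^{-1})$, and
$$\operatorname{tr}\big(P(H^{-1}-H_Y^{-1})\big)\le b\operatorname{tr}\big(H(H^{-1}-H_Y^{-1})\big)=br.\qquad∎$$

We now choose the correction. Fix a majorant $B$ and a number $t>1$, and define
$$\mathcal D=\{D: D\text{ is a Z-matrix},\ D\succeq0,\ M+D\succeq0\},\qquad C_D=B+\sigma I+tD.$$
For $D\in\mathcal D$, the matrix $C_D$ is a Z-matrix, and
$$C_D\succeq\sigma I+(M+D)+(t-1)D\succ0.\tag{9}$$
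Call $D\in\mathcal D$ *$\eta$-stationary* if
$$\operatorname{tr}\big(C_D^{-1}(D'-D)\big)\ge-\eta^2\quad\text{for all }D'\in\mathcal D.$$
This is an approximate first-order condition for minimizing the concave function $\log\det C_D$. The following lemma shows that a global minimum is not needed.

**Lemma 4.** *If $0<\eta\le\frac12$ and $D$ is $\eta$-stationary, then*
$$\operatorname{tr}(DC_D^{-1})\le(1+3\eta)\,\frac{t}{t-1}\,k^*.$$

*Proof:* Let $S^*$ be optimal, and let $\Sigma$ be given by Lemma 1(ii) for $C_D$ and $S^*$. Put $N=M+D\succeq0$ and $\rho=(t-1)/t$.

Given $v$, let $h$ attain the minimum defining $\Sigma[v]$, and put $u=v-h$. The vector $u$ vanishes on $S^*$, so $M[u]\ge0$. Using (2) twice and then (9),
$$
\begin{aligned}
\rho D[v]&\le D[u]+(t-1)D[h]\\
&\le N[u]+(t-1)D[h]\\
&\le\frac{N[v]}{\eta}+\frac{N[h]+(t-1)D[h]}{1-\eta}
\ \le\ \frac{N[v]}{\eta}+\frac{\Sigma[v]}{1-\eta}.
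\end{aligned}
$$
This says that $M+D'\succeq0$, where
$$D'=(1-\eta\rho)D+\frac{\eta}{1-\eta}\Sigma.$$
By Lemma 1(ii), $D'$ is a positive semidefinite Z-matrix, so $D'\in\mathcal D$. Stationarity gives
$$-\eta\rho\operatorname{tr}(DC_D^{-1})+\frac{\eta k^*}{1-\eta}\ge-\eta^2.$$
Finally, $k^*/(1-\eta)+\eta\le(1+3\eta)k^*$ because $k^*\ge1$. ∎

### 5.2 Algorithms and Analysis

We first show that a stationary point can be computed efficiently.

**Proposition 1.** *For $\eta=1/(4n)$, a positive definite $\eta$-stationary matrix can be found in polynomial time.*

*Proof:* Start from $D=\omega I$. Given $D$, compute a positive definite $D'\in\mathcal D$ that minimizes $\operatorname{tr}(C_D^{-1}D')$ to within $\eta^2/2$. If $\operatorname{tr}(C_D^{-1}(D'-D))\ge-\eta^2/2$, then $D$ is $\eta$-stationary and we stop. Otherwise replace $D$ by $D'$.

By concavity, each replacement lowers $\log\det C_D$ by at least $\eta^2/2$. By (9), $\log\det C_D\ge n\log\sigma$. The number of iterations is therefore polynomial. Moreover, $\sigma I\preceq C_D\preceq\Omega I$ throughout, where $\Omega=\sigma^{1-n}\det C_{\omega I}$.

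Each step is a semidefinite program. By (9), $\operatorname{tr}(C_D^{-1}D)\le n/(t-1)$, so we may restrict its objective to at most $n/(t-1)+1$. The restricted region has radius at most $\Omega(n/(t-1)+1)$. With $\epsilon=\sigma/(n(n+2))$, it contains the ball of radius $\epsilon/2$ about $D+\epsilon((n+1)I-\mathbf 1\mathbf 1^T)$. The ellipsoid method [17] thus finds a feasible point within $\eta^2/4$ of optimal in polynomial time.

To control bit lengths across iterations, round the entries of this point down to multiples of $\xi=\sigma\eta^2/(12n^2)$, and add $(n+1)\xi I$. The result is a Z-matrix, and the total change lies between $\xi I$ and $(2n+1)\xi I$. It is therefore positive definite and belongs to $\mathcal D$. The objective increases by at most $n(2n+1)\xi/\sigma\le\eta^2/4$. ∎

The complete procedure is as follows.

> **Algorithm 1.** Input: $M$, a majorant $B$, and rationals $t>\kappa\ge1$.
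> 1. If $M\succeq0$, return $\emptyset$.
> 2. Compute $D$ by Proposition 1.
> 3. Write $P=(t/\kappa)D$ as $\sum_i c_ia_ia_i^T$ by Lemma 1(i).
> 4. Apply Lemma 2 with $K=M+\sigma I$ to obtain $\mathcal I$.
> 5. Return $S=\bigcup_{i\in\mathcal I}\operatorname{supp}(a_i)$.

Our main result is its optimality bound.

**Theorem 1.** *Let $A$ be any symmetric matrix, let $B$ be a majorant of $M=A-\beta I$, let $t>\kappa\ge1$, and let $r=\nu(\kappa M-B)$. Algorithm 1 runs in deterministic polynomial time and returns a set $S$ with $\lambda_{\min}(A(V\setminus S))\ge\beta$ and*
$$|S|<\frac{2t^2}{t-1}\,k^*+\frac{2t}{t-\kappa}\,r+1.\tag{10}$$
*In particular, $t=\kappa+1$ gives $|S|<(2\kappa+6)k^*+(2\kappa+2)r+1$.*

*Proof:* Put $H=M+\sigma I+P$. Since $M+D\succeq0$, we have $H\succeq\sigma I+(1-\kappa/t)P$. Thus $H\succ0$, so Lemma 2 applies, and $P\preceq\frac{t}{t-\kappa}H$. The running time follows from Lemmas 1 and 2 and Proposition 1.

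A vector that vanishes on $S$ is orthogonal to $a_i$ for every $i\in\mathcal I$. Hence $(M+\sigma I)(V\setminus S)\succ0$, and $S$ is feasible by (8).

By (5), on a subspace of codimension $r$ we have
$$\kappa H=\kappa M+\kappa\sigma I+tD\succeq C_D.$$
Lemmas 2, 3 and 4 then give
$$\frac{|S|}{2}\le|\mathcal I|\le t\operatorname{tr}(DC_D^{-1})+\frac{tr}{t-\kappa}\le(1+3\eta)\frac{t^2k^*}{t-1}+\frac{tr}{t-\kappa}.$$
If $2t^2k^*/(t-1)\ge n$, then (10) is trivial. Otherwise the term containing $\eta$ adds at most $3\eta n<1$ to the bound on $|S|$. ∎

For networks, the theorem gives a ratio that depends on the gain margin alone.

**Corollary 1.** *For every signed network, every $\beta$ and every $g>1$, one can find in polynomial time a set $S$ with $\lambda_{\min}(L(V\setminus S))\ge\beta$ and*
$$|S|\le2\Big(\sqrt{\frac{g}{g-1}}+2\Big)^2k_g^*.$$
*For $g=2$, one can ensure $|S|\le15k_2^*$.*

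*Proof:* We may assume $k^*\ge1$. Use (7), the inequalities $k^*,r\le k_g^*$, and $t=\kappa+p$ with $p=\lceil\sqrt\kappa\rceil$. The two coefficients in (10) sum to at most
$$2\kappa+2(p+\kappa/p)+6\le2\kappa+4\sqrt\kappa+8\le 2(\sqrt\kappa+2)^2-1.$$
For $g=2$, take $\kappa=2$ and $t=3$. Then (10) gives $|S|\le9k^*+6r$. ∎

Only the negative edges need a margin. If there are none, then $B=M$, $\kappa=1$ and $t=2$ give $r=0$ and $|S|\le8k^*$.

## 6 Lower Bound and Other Conditions

This section shows that the coefficient of $k^*$ in Theorem 1 is nearly optimal, already for signed networks with $\beta=0$. It then treats scalar majorants, for which the factor two can be saved.

### 6.1 Lower Bound for Signed Networks

Fix a $d$-to-1 game with $m$ edges and no isolated vertices. We say that an index $(e,j)$ *lies over* $w(e)$. Define three linear maps:

- $\Pi_{\mathcal W}$ acts on $\mathbb R^{E\times[R]}$. For each label, it averages over the edges with a common endpoint in $\mathcal W$.
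- $\Pi_{\mathcal U}$ acts in the same way on $\mathbb R^{E\times[dR]}$, using endpoints in $\mathcal U$.
- $J$ maps the first space to the second, by $(Jz)(e,j)=z(e,\pi_e(j))$.

Put $F=\Pi_{\mathcal U}J\Pi_{\mathcal W}$ and $T=F^TF/d$. Since $J^TJ=dI$, we have $0\preceq T\preceq I$. Also, $T$ has nonnegative entries and $T\mathbf 1=\mathbf 1$.

**Lemma 5.** *Let $\tau>0$.*

*(i) If the value is at least $1-\tau^2$, there is a $0/1$ vector $\chi$, with exactly one $1$ in each set $\{e\}\times[R]$, such that $(\chi^Tz)^2/m\le d\,T[z]+3\tau\|z\|^2$ for all $z$.*

*(ii) Suppose that the value is at most $\tau^2$. If $z\ge0$ and its entries over each $w$ sum to at most $K\deg w$, then $T[z]\le K^2\tau^2m$.*

*Proof:* (i) Let $\ell$ be an optimal labeling. Let $\chi$ and $\psi$ be the indicator vectors of the pairs $(e,\ell(w(e)))$ and $(e,\ell(u(e)))$, respectively. Then $\|J^T\psi\|^2=m$ and $\|J^T\psi-\chi\|^2\le2\tau^2m$. Since $\Pi_{\mathcal U}\psi=\psi$ and $\Pi_{\mathcal W}\chi=\chi$, it follows that $\|F^T\psi\|^2\le m$ and $\|F^T\psi-\chi\|^2\le2\tau^2m$. Factoring a difference of squares gives
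$$(\chi^Tz)^2\le(\psi^TFz)^2+2\sqrt2\,\tau m\|z\|^2.$$
Finally, $(\psi^TFz)^2\le m\|Fz\|^2=md\,T[z]$.

(ii) Let $\bar z(w,j)$ be the value of $\Pi_{\mathcal W}z$ over $w$ at label $j$, so that $\sum_j\bar z(w,j)\le K$. Label each $w$ at random, choosing $j$ with probability at least $\bar z(w,j)/K$. The vector $(Fz)(e,\cdot)$ depends only on $u(e)$; label $u(e)$ by a largest coordinate of it.

The expected number of satisfied edges is at least $K^{-1}\sum_e\max_j(Fz)(e,j)$, and at most $\tau^2m$. Since $\sum_j(Fz)(e,j)\le dK$ for each $e$, we obtain $\|Fz\|^2\le dK^2\tau^2m$. ∎

**Theorem 2.** *Fix a rational $g>1$ and constants $a,b\ge0$, and put $\kappa=g/(g-1)$. Suppose that a polynomial-time algorithm returns, for every signed network and $\beta=0$, a feasible set with*
$$|S|\le ak^*+b(r+1),\qquad r=\nu(L_+-gL_-).$$

*(i) If $a<\kappa+\frac12$, then $\mathrm P=\mathrm{NP}$.*

*(ii) If $a<2\kappa$ and $(G_1)$ holds, then $\mathrm P=\mathrm{NP}$.*

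*Proof:* Put $\gamma=g-1$ and $a_d=1+(g+1)/(d\gamma)$, so that $a_2=\kappa+\frac12$ and $a_1=2\kappa$. We show that an algorithm with $a<a_d$ solves the problem in $(G_d)$.

Let $\tau$ be the reciprocal of a sufficiently large integer. Constants in $O(\cdot)$ depend only on $g,a,b$. Take a game from $(G_d)$ with $\zeta=\tau^2$. By repeating all edges equally often, we may assume $|\mathcal W|+1\le\tau m$.

**Construction.** Put $\delta=\tau^2$ and $N=R/\delta^2$. The nodes are:

- two copies of $E\times[R]$, with variables $x=(x^+,x^-)$;
- auxiliary nodes $E\times[N]$, with variables $y$;
- one further node $0$.

On the two copies, define the Laplacians
$$L_+^0=g\begin{pmatrix}I&-T\\-T&I\end{pmatrix},\qquad L_-^0=\begin{pmatrix}I-T&0\\0&I-T\end{pmatrix},$$
and let $M_0=L_+^0-L_-^0+\tau I$.

Let $\bar y\in\mathbb R^{E\times[N]}$ and $\Gamma y\in\mathbb R^{E\times[R]}$ be the vectors whose entries over each $w$ equal the mean of $y$ over $w$. Define a symmetric matrix $M_1$ by
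$$M_1[x,y]=M_0\big[x^+-\delta\Gamma y,\ x^-+\delta\Gamma y\big]+\gamma\delta^2\|y-\bar y\|^2-\frac cm\,s(y)^2,\tag{11}$$
where
$$s(y)=\frac{\delta}{N}\mathbf 1^Ty,\qquad c=2\gamma a_d-6(g+1)\tau.$$
Give the network the weights $W_{ij}=-(M_1)_{ij}$ and $W_{i0}=(M_1\mathbf 1)_i$. Removing node $0$ from its Laplacian leaves $M_1$. The construction takes polynomial time.

**Bound on $r$.** Write
$$M_1[x,y]=M_0[x]+\gamma\delta^2\|y-\bar y\|^2+\Delta[x,y].$$
The absolute row sums of $M_0$ are $O(1)$. The matrix $\Gamma$ is nonnegative, with row sums $1$ and column sums $R/N=\delta^2$. The last term of (11) has absolute row sums $c\delta^2/N$. Hence the absolute row sums of $\Delta$ are $O(\delta)$ in the $x$ rows and $O(\delta^3)$ in the $y$ rows.

Without $\Delta$, the only negative edges would be those of $L_-^0$. The matrix $\Delta$ changes each $W_{ij}$ by $|\Delta_{ij}|$, and each $W_{i0}$ by at most $\sum_j|\Delta_{ij}|$. So, for vectors that vanish at node $0$,
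$$L_-[x,y]\le L_-^0[x]+O(\delta)\|x\|^2+O(\delta^3)\|y\|^2.$$
Also,
$$M_0-\gamma L_-^0=g\begin{pmatrix}T&-T\\-T&T\end{pmatrix}+\tau I\succeq\tau I.$$
If in addition $\bar y=0$, then $\Delta[x,y]=0$. Since $L_+-gL_-=L-\gamma L_-$, we get
$$(L_+-gL_-)[x,y]\ge(\tau-O(\delta))\|x\|^2+(\gamma\delta^2-O(\delta^3))\|y\|^2\ge0.$$
These vectors form a subspace of codimension $|\mathcal W|+1$. Thus $r\le\tau m$.

**Games of large value.** Take $\chi$ from Lemma 5(i). Let $S$ consist of node $0$ and the support of $\chi$ in both copies, so that $|S|=2m+1$.

Let $(x,y)$ vanish on $S$, and write the argument of $M_0$ in (11) as $(z'+z,\,z'-z)$. Then $\chi^Tz=-\delta\chi^T\Gamma y=-s(y)$. In particular, $\|z\|^2\ge s(y)^2/m$. Hence
$$
\begin{aligned}
M_0[z'+z,\,z'-z]&\ge2\gamma\|z\|^2+2(g+1)T[z]+2\gamma(I-T)[z']\\
&\ge\big(2\gamma-6(g+1)\tau\big)\|z\|^2+\frac{2(g+1)}{d}\cdot\frac{s(y)^2}{m}\\
&\ge\frac cm\,s(y)^2.
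\end{aligned}
$$
So $S$ is feasible, and $k^*\le2m+1$. The algorithm therefore returns at most $2m(a+O(\tau))$ nodes.

**Games of small value.** We claim that every feasible $S$ satisfies
$$|S|\ge2m\big(a_d-O(\sqrt\tau)\big).\tag{12}$$
We may assume $|S|\le2ma_d$. Put $K=\tau^{-1/2}$, and call $w$ *light* if at most $K\deg w$ nodes of $S$ lie over it. At least $(1-O(\sqrt\tau))m$ edges have a light endpoint in $\mathcal W$. For light $w$, let $f_w\le K/N\le\tau$ be the fraction of the auxiliary nodes over $w$ that belong to $S$.

On the nodes outside $S$ that lie over a light $w$, set
$$x^+=1,\qquad x^-=-1,\qquad y=\frac1{\delta(1-f_w)}.$$
Set all other variables to zero. Then $\delta\Gamma y$ equals $1$ over light vertices and $0$ elsewhere. We estimate the three terms of (11).

The argument of $M_0$ is $(-p,q)$, where $p$ and $q$ indicate the nodes of $S$ over light vertices in the two copies. Thus
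$$
\begin{aligned}
M_0[-p,q]&=(\gamma+\tau)(\|p\|^2+\|q\|^2)+T[p]+T[q]+2g\,p^TTq\\
&\le(\gamma+\tau)(\|p\|^2+\|q\|^2)+g\,T[p+q],
\end{aligned}
$$
and $T[p+q]\le\tau m$ by Lemma 5(ii). Next, each light $w$ contributes to $\delta^2\|y-\bar y\|^2$ its number of auxiliary nodes in $S$, divided by $1-f_w$. Finally, $s(y)$ is the number of edges with a light endpoint.

Our vector vanishes on $S$ and at node $0$, so feasibility gives
$$0\le M_1[x,y]\le(\gamma+O(\tau))|S|+g\tau m-c\,(1-O(\sqrt\tau))\,m.$$
This proves (12). Since $a<a_d$, the size of the output distinguishes the two cases when $\tau$ is small. ∎

Letting $g\to1$ in part (i) shows that, unless $\mathrm P=\mathrm{NP}$, input selection in signed networks has no constant approximation ratio with respect to $k^*$. The dependence on the matrix therefore cannot be removed altogether.

### 6.2 Spectral Conditions

When the majorant is a multiple of the identity, the correction can be taken diagonal and found by one semidefinite program. The relaxation is of the packing type used for outlier removal in [18].

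**Theorem 3.** *For every symmetric $A$ and every $\beta$, one can find in polynomial time a feasible set $S$ such that, for every $r$ with $\lambda_{n-r}(A)>\beta$,*
$$|S|<\big(\sqrt{\kappa_rk^*}+\sqrt r\big)^2+1,\qquad\kappa_r=\frac{\lambda_1(A)-\beta}{\lambda_{n-r}(A)-\beta}.$$

*Proof:* We may assume $\lambda_n(M)<0<\lambda_1(M)$, so that $k^*,r\ge1$. Put $\epsilon=1/(8n)$, and choose a rational $\Lambda$ with $\lambda_1(M)<\Lambda\le(1+\epsilon)\lambda_1(M)$. Consider the program
$$\text{minimize }\sum_i(1-y_i)\quad\text{subject to}\quad y\in[0,1]^n,\quad\operatorname{diag}(y)\preceq(I-M/\Lambda)^{-1}.$$
For the indicator vector of $V\setminus S$, the matrix constraint is equivalent to $M(V\setminus S)\succeq0$. The ellipsoid method therefore finds a feasible $y\in(0,1)^n$ with objective at most $(1+\epsilon)k^*$.

Let $C=\Lambda\operatorname{diag}(y)^{-1}$ and $D=C-\Lambda I\succ0$. Then $M+D\succeq0$ and $\operatorname{tr}(DC^{-1})=\sum_i(1-y_i)$.

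For $s>0$, put $P=(1+s)D$ and $H=M+P$, so that $0\prec P\preceq(1+1/s)H$. On the span of the top $n-r$ eigenvectors of $M$, we have $(1+\epsilon)\kappa_rH\succeq C$. Apply Lemma 2 with $K=M$ and coordinate vectors $a_i$, and then Lemma 3. This gives a feasible set of size at most
$$(1+\epsilon)^2(1+s)\kappa_rk^*+(1+1/s)r.\tag{13}$$

Do this for every $s=(1+\epsilon)^j/n\le2n$ with $j\ge0$, and return the smallest set. Let $X=(\sqrt{\kappa_rk^*}+\sqrt r)^2$. If $X\ge n$, there is nothing to prove. Otherwise $s^*=\sqrt{r/(\kappa_rk^*)}$ lies in $[1/n,n]$, so some tested $s$ lies in $[s^*,(1+\epsilon)s^*]$. For that value, (13) is at most $(1+\epsilon)^3X<X+1$. ∎

## 7 Comparison with the Greedy Bound

For $\beta=0$, the function used in [1] is
$$Q(S)=\mathbf E\min\Big\{A[w]+\alpha\sum_{i\in S}w_i^2,\ 0\Big\},$$
where $w$ is a standard Gaussian vector and $\alpha$ is sufficiently large. Let $n=2k$, and let $A$ be diagonal with $k$ entries $-1$ and $k$ entries $1$. Termination of the greedy algorithm requires $\alpha\ge1$.

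By Jensen's inequality, $|Q(\emptyset)|\ge\mathbf E(w_1^2-w_2^2)_+>0$. At the second-to-last iterate $S'$, exactly one negative entry remains. Using $x_+\le4e^{x/4}$ and an independent chi-squared variable $\chi_k^2$,
$$|Q(S')|\le\mathbf E(w_1^2-\chi_k^2)_+\le4\sqrt2\,(3/2)^{-k/2}.$$
The bound (1) is therefore $\Omega(n)$, although this instance is trivial. Theorems 1 and 3 certify ratios of $8$ and $4$, respectively.

Thus (1) is not bounded by any function of $\kappa$, even when $r=0$. We do not claim that (10) is smaller on every instance. The smaller of the two algorithms' outputs satisfies both bounds.

## 8 Conclusions and Future Work

We gave a polynomial-time algorithm that selects a principal submatrix with a prescribed smallest eigenvalue, with an optimality bound that does not involve the dimension. It applies to every symmetric matrix. For signed networks, it is within a constant factor of the optimum for any fixed gain margin. Assuming $(G_1)$ and $\mathrm P\ne\mathrm{NP}$, the best coefficient of $k^*$ in a bound of this form lies between $2\kappa$ and $2\kappa+6$.

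The exact additive constant and the best coefficient of $r$ remain open. The algorithm also takes the majorant as an input, and it would be useful to compete with the best majorant without knowing it.
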